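\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{When Can Repeated Assessment Eliminate Gaming?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When effort accumulates, assessing an agent repeatedly can induce behavior that no single assessment can. We determine the reach of this effect in the stateful strategic regression model of Harris, Heidari, and Wu. For a prescribed effort profile we give an exact characterization. If any monotone assessment policies sustain the profile, then so does one linear rule with geometric weights, followed by a final exam. If all rounds must carry equal weight, one linear program decides whether the profile can be induced for arbitrarily many rounds, and it gives the shortest horizon up to an additive constant. We then let the principal accept any effort in a set of desirable actions. With one round this problem reduces to the case of one action. With many rounds it is \emph{undecidable}. No algorithm can distinguish instances in which equally weighted linear rules confine gaming to a bounded number of rounds from instances in which every monotone policy is gamed in a constant fraction of rounds. Two desirable actions and three accumulation rates suffice. Both numbers are sharp for equally weighted rules: with one desirable action, or with two rates, the problem is solvable in polynomial time.
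\end{abstract}

\section{Introduction}

People who are scored adapt to the score. Some adaptations improve the quality being measured, while others only improve the measurement. Kleinberg and Raghavan~\cite{KR} asked when a principal can choose a scoring rule under which the agent makes only the first kind. For one assessment their answer is complete. A linear program decides whether an effort profile can be induced, linear rules are enough, and gaming can be prevented exactly when some single desirable action can be induced.

Students, borrowers, and employees are assessed many times, and part of what they do for one assessment carries over to the next. Harris, Heidari, and Wu~\cite{HHW} modeled this and showed that repetition can enlarge the set of behaviors that the principal can induce. They asked which profiles become implementable, and how long the interaction must last~\cite[Section~4.1]{HHW}. They gave a sufficient condition for profiles that use one action. We answer both questions for all profiles. We then show that the dynamic form of Kleinberg and Raghavan's question, whether gaming can be prevented, has no algorithmic answer, and we identify where the difficulty begins.

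\xhdr{The multi-round game} The principal commits to a scoring rule for each of $T$ rounds. In every round the agent divides one unit of effort among several actions. An action raises observable features immediately, and a fraction of this gain, its \emph{accumulation rate}, remains in all later rounds. The agent maximizes his total score. The principal can therefore influence him through the timing of scores as well as through their content.

\begin{example}\label{ex:class}
A teacher observes one exam score per round. A unit of cheating adds $12$ points now and nothing later. A unit of studying adds $8$ points now and $4$ to each later exam. A unit spent collecting leaked questions adds $5$ points now and $5$ to each later exam. If the current exam has weight $\theta$ and the later exams have total weight $S$, the three returns are
\[
12\theta,\qquad 8\theta+4S,\qquad 5\theta+5S .
\]
Studying is optimal exactly when $\theta\le S\le3\theta$. Under equal weights the student studies in at most three rounds, however long the course lasts. Now give exam $t<T$ the weight $(2/3)^t$, and give the final exam the weight $3(2/3)^T$. Then $S=2\theta$ before the final, and he strictly prefers studying in all of those rounds.
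\end{example}

The game in~\cite{HHW} requires the weights of each round to sum to one. The example shows that this normalization can be very costly. We therefore study both these \emph{simplex policies} and the class of all \emph{monotone policies}.

\xhdr{Overview of results and techniques} For a prescribed profile, one finite system of constraints governs both classes. It is linear apart from a scalar $r>0$, the ratio between the weights of consecutive rounds. Monotone policies can sustain the profile exactly when the system is solvable for some $r$, and a policy shaped like the one in Example~\ref{ex:class} then suffices (Theorem~\ref{thm:geometric}). Simplex policies can induce it for arbitrarily many rounds exactly when the system is solvable with $r=1$. Inducing it in the first $t$ rounds then takes a horizon of $(1+\rho)t+O(1)$, where $\rho$ is the value of a linear program (Theorem~\ref{thm:horizon}). The main step is an eigenvector theorem for the weight that remains to be assigned.

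For a set of desirable actions, the one-round reduction to a single action survives under simplex policies if there are at most two accumulation rates, or if the desirable actions accumulate fastest (Theorem~\ref{thm:extreme}). With three rates it fails. The principal may be able to keep the agent switching between two desirable actions although she can sustain neither alone. We show that the required order of switches can encode a Turing machine. This makes the elimination of gaming undecidable for both policy classes at once (Theorem~\ref{thm:undecidable}).

\subsection{Related work}

Strategic classification~\cite{HMPW} studies agents who alter their features in response to a decision rule. Our model is that of~\cite{HHW}, which builds on~\cite{KR}. Lemma~\ref{lem:linear} below is the duality argument of those papers, stated with attention to normalization. The algorithm of~\cite{HHW} addresses one given horizon, and we do not use it. One-round extensions treat several agents~\cite{Alon} and causal relations among features~\cite{EPSZ}. Other dynamic models treat delayed improvement~\cite{XTZ} and promotion through a sequence of classifiers~\cite{HAL}. We know of no earlier necessary and sufficient condition for long-run implementability in the model of~\cite{HHW}.

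Theorem~\ref{thm:geometric} has relatives in other fields. Supporting a stationary plan by prices with a constant interest rate is an idea from capital theory~\cite{Malinvaud}, and eigenvectors of convex relations are a standard tool in control~\cite{AFO}. Our incentive constraints also form a linear constraint loop~\cite{BGOW}, and termination of such loops over the reals was recently shown to be decidable~\cite{loops1} and coNP-complete~\cite{loops2}. Termination concerns infinite runs. We need arbitrarily long finite runs, which can exist when no infinite run does, and we give a direct proof.

Our undecidability proof starts from Hooper's theorem~\cite{Hooper} and the usual encoding of Turing machines by piecewise affine maps~\cite{Moore,BBKPT}. Loops with several branches are also known to be undecidable~\cite{BGOW}. Those results allow the guards and updates to be chosen freely. In our game the principal only adds nonnegative weights, each action accumulates at one scalar rate, and she may abandon a simulation at the cost of a few rounds. The new step is to force an exact simulation using nothing but the agent's incentives.

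\section{Problem formulation}

There are $n$ features and $d$ actions. For a nonnegative vector $a$, let $|a|$ be the sum of its entries, and let $\Delta^n=\{a\in\R_+^n:|a|=1\}$. In round $t$ the agent chooses $e_t\in\R_+^d$ with $|e_t|\le1$. The principal observes
\[
o_t=W\Big(s_0+\Omega\sum_{i<t}e_i+e_t\Big).
\]
Here $W\in\R_+^{n\times d}$ is the effort conversion matrix and $\Omega\in\R_+^{d\times d}$ is the accumulation matrix. We assume that every feature is affected by some action, so $W$ has no zero row. Let $w_j$ and $v_j$ be the $j$th columns of $W$ and $W\Omega$. They are the immediate and the lasting effect of action $j$. Section~\ref{sec:profile} allows any $\Omega$. In Section~\ref{sec:set}, $\Omega$ is diagonal with rates $\omega_j\in[0,1]$, so that $v_j=\omega_jw_j$. Inputs to algorithms are rational, and constants in asymptotic notation may depend on the instance.

\begin{definition}[Policy classes]
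A \emph{monotone policy} is a sequence of nondecreasing rules $f_t:\R^n\to\R$, each strictly increasing in at least one feature. It is a \emph{weighted policy} if $f_t(o)=\theta_t^\top o$ with $\theta_t\in\R_+^n\setminus\{0\}$, and a \emph{simplex policy} if moreover $\theta_t\in\Delta^n$ for all $t$.
\end{definition}

The agent maximizes $\sum_tf_t(o_t)$. As in~\cite{HHW}, a policy \emph{incentivizes} each of his best responses, so ties go to the principal.

\begin{lemma}\label{lem:linear}
Every effort sequence incentivized by a monotone policy is incentivized by a weighted policy.
\end{lemma}

The proof is in Appendix~\ref{app:linear}.

\xhdr{The agent's best response} Under a weighted policy, let $S_t=\sum_{i>t}\theta_i$ be the \emph{remaining weight} after round $t$. A unit of action $j$ in that round returns $u_j(\theta_t,S_t)$, where
\[
u_j(\theta,S)=w_j^\top\theta+v_j^\top S .
\]
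The largest return is positive. Hence a sequence is a best response exactly when each $e_t$ lies in $\Delta^d$ and is supported on the actions of largest return. We often read rounds backward in time, so that each round changes $S$ to $S+\theta$. Superscripts index rounds in this backward order.

\xhdr{The principal's goal} A \emph{target} is either a profile $x\in\Delta^d$ or a set $D$ of desirable actions. A round is \emph{good} if $e_t=x$, respectively if $e_t$ is supported in $D$.

\begin{definition}[Sustainability]
Fix a target and a policy class. Let $g_T$ be the least number of rounds that are not good, over all effort sequences of length $T$ that the class can incentivize. The class \emph{sustains} the target if $g_T/T\to0$.
\end{definition}

If the principal's utility is the total effort spent on $D$, then her Stackelberg value is $T-g_T$. So $D$ is sustainable exactly when her value per round tends to its maximum of one.

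\section{Characterizing the sustainable effort profiles}\label{sec:profile}

Fix a profile $x$ with support $J$. Define the polyhedral cones
\begin{align*}
K&=\{(\theta,S)\in\R_+^n\times\R_+^n: u_j(\theta,S)\ge u_i(\theta,S)\text{ for all }j\in J\text{ and all }i\},\\
C&=\{S:(0,S)\in K\}.
\end{align*}
Round $t$ can be good exactly when $(\theta_t,S_t)\in K$. The cone $C$ contains the remaining weights under which the lasting effects alone favor $x$. Adding an element of $C$ to $S$ never spoils a good round.

\begin{definition}[Steady state]
A \emph{steady state with ratio $r>0$} is a tuple $(\theta,S,c^+,c^-)$ such that
\begin{equation}\label{eq:steady}
\theta\in\Delta^n,\qquad(\theta,S)\in K,\qquad c^+,c^-\in C,\qquad S+\theta+c^-=rS+c^+ .
\end{equation}
\end{definition}

In words, there is one good round that multiplies the remaining weight by $r$, up to elements of $C$.

\subsection{One rule and a final exam are enough}

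\begin{theorem}\label{thm:geometric}
The following are equivalent.
\begin{enumerate}
\item[(a)] Monotone policies sustain $x$.
\item[(b)] There is a steady state with some ratio $r>0$.
\item[(c)] There are $\theta\in\Delta^n$ and $r>0$ such that, for every $T$, the weights $\theta_t=r^{T-1-t}\theta$ for $t<T$, with a suitable nonzero $\theta_T\ge0$, incentivize $x$ in rounds $1,\dots,T-1$.
\end{enumerate}
If they fail, there is an $L$ such that no monotone policy, at any horizon, incentivizes $x$ in $L$ consecutive rounds.
\end{theorem}

\emph{Proof sketch.} A steady state can be repeated at geometrically changing scale, with the final exam supplying all the copies of $c^-$. Conversely, we factor out the span of $C$ and view good rounds as a relation on a pointed cone. We prove that such a relation has a positive eigenvalue whenever it has arbitrarily long nonzero runs. Appendix~\ref{app:geometric} has the full proof.

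\medskip
When $C=\{0\}$, equation~\eqref{eq:steady} forces $r>1$ and $S=\theta/(r-1)$. The theorem then takes a simple form.

\begin{corollary}\label{cor:interest}
Suppose $C=\{0\}$. Monotone policies sustain $x$ if and only if, for some $r>1$, the profile $x$ is incentivizable in the one-round game with conversion matrix $W+W\Omega/(r-1)$.
\end{corollary}

This matrix lists the present value of each action at interest rate $r-1$. In this case, the only long-run power that repetition gives the principal is the choice of an interest rate. For fixed $r$, system~\eqref{eq:steady} is linear. With $r$ free it is decidable by real quantifier elimination, but the search for $r$ is hard.

\begin{proposition}\label{prop:np}
It is NP-hard to decide whether monotone policies sustain a given single action, even if $\Omega$ is diagonal with entries in $\{0,\frac12,1\}$.
\end{proposition}

The reduction is in Appendix~\ref{app:np}.

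\subsection{How long must an equally weighted interaction be?}

Let $T^*(t)$ be the least horizon $T\ge t$ at which a simplex policy incentivizes $x$ in rounds $1,\dots,t$, with $T^*(t)=\infty$ if there is none. For a basis vector $x$, this is the least $T$ for which $x$ is $(T,t)$-implementable in the sense of~\cite{HHW}. Consider the linear program
\begin{equation}\label{eq:lp}
\rho=\min\{|c^-|:\ \theta\in\Delta^n,\ (\theta,S)\in K,\ c^+,c^-\in C,\ \theta+c^-=c^+\}.
\end{equation}
Its feasible points are the steady states with ratio one.

\begin{theorem}\label{thm:horizon}
\leavevmode
\begin{enumerate}
\item[(a)] If \eqref{eq:lp} is infeasible, then $T^*(t)=\infty$ for all large $t$.
\item[(b)] Otherwise, for any optimal solution $(\theta,S,c^+,c^-)$,
\[
(1+\rho)t-O(1)\ \le\ T^*(t)\ \le\ \big\lceil(1+\rho)t+|S|\big\rceil .
\]
The upper bound is achieved by a policy that uses only two rules.
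\item[(c)] If $\rho=0$, then $g_T=O(1)$ for simplex policies. In every other case $\liminf_Tg_T/T>0$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.} The principal uses $\theta$ for $t$ rounds and spreads a weight of about $S+tc^-$ over the others. For the lower bound, the average of any $t$ consecutive good rounds solves \eqref{eq:lp} up to an error of $O(1/t)$, and Hoffman's error bound removes the error. Details are in Appendix~\ref{app:horizon}.

\medskip
Every $\rho>0$ occurs. Take $w_1=(1,0)$, $w_2=(2,0)$, $w_3=(0,\rho)$ with rates $1,\frac12,1$. To induce action~1 in a round, the principal must put all of that round's weight on feature~2, since otherwise action~2 is better. She must then offset action~3 by later rounds on feature~1. This gives $T^*(t)=t+\lceil\rho t\rceil$.

\section{Deciding whether gaming can be eliminated}\label{sec:set}

Now let the target be a set $D$, and let $\Omega$ be diagonal with entries in $[0,1]$. In one round, effort can be confined to $D$ exactly when one action of $D$ can be incentivized~\cite{KR}. Our next result gives conditions under which this remains true in the long run. They cover the main case considered in~\cite{HHW}, the classroom in which studying accumulates and cheating does not.

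\begin{theorem}\label{thm:extreme}
Suppose that each action in $D$ has either the largest or the smallest accumulation rate in the instance. Then simplex policies sustain $D$ if and only if they sustain one action of $D$. This can be decided by $|D|$ linear programs. If it holds then $g_T=O(1)$, and otherwise $\liminf_Tg_T/T>0$.
\end{theorem}

\emph{Proof sketch.} An unsustainable action of smallest rate is optimal in boundedly many rounds. An unsustainable action of largest rate is optimal only in rounds where the agent's best return, read backward, does not grow. That return must grow in a constant fraction of rounds. See Appendix~\ref{app:extreme}.

\medskip
The hypothesis always holds when there are at most two rates, and Theorem~\ref{thm:horizon} handles one desirable action with any number of rates. The smallest remaining case has two desirable actions and three rates.

\begin{theorem}[Eliminating gaming is undecidable]\label{thm:undecidable}
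Consider instances with two desirable actions and rates in $\{\frac13,\frac12,1\}$. No algorithm distinguishes the following two cases, even when one of them is promised to hold.
\begin{enumerate}
\item[(i)] For simplex policies, $g_T=O(1)$.
\item[(ii)] For monotone policies, there is an $L$ such that $g_T\ge\lfloor T/L\rfloor$ for all $T$.
\end{enumerate}
In particular, for each of the three policy classes, it is undecidable whether the principal's Stackelberg value per round tends to one.
\end{theorem}

\emph{Proof sketch.} We interpret a linear image of the remaining weight as a distribution of tokens on a network. Putting weight on a feature moves tokens along an edge. The network consists of cycles of different lengths through one hub, and each cycle applies one instruction of a Turing machine. The two desirable actions have the middle rate. Undesirable actions of rate $1$ and $\frac13$ prevent the principal from overdrawing tokens and from using too much weight in a round. Within these limits, she can keep a desirable action optimal only by moving all tokens together at full speed. Tokens sent around different cycles would return at different times, so she cannot mix instructions. Every long stretch of good rounds therefore contains a long computation. Appendix~\ref{app:undecidable} gives the construction and the proof.

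\medskip
The reduction also shows that the instances in which $D$ is sustainable are not recursively enumerable. A sustainable profile always has the finite certificate~\eqref{eq:steady}. For a pair of desirable actions, no effectively checkable system of finite certificates exists.

\section{Concluding discussion}

The one-round theory of incentivizing effort has three parts: a finite test for a profile, the sufficiency of linear rules, and the reduction from a set of actions to one action. The first two carry over to long interactions once the principal may choose a geometric weighting and a final exam. The third fails with three accumulation rates, and no algorithm can replace it. We end with two extensions and a limitation.

\xhdr{Nonlinear conversion} Suppose each feature is passed through a continuous, strictly increasing function before it is observed, as in~\cite{KR}. A monotone rule can apply or undo this transformation on the attainable range. All our results for monotone policies therefore continue to hold, with linear rules applied to the untransformed features.

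\xhdr{Forgetting} Suppose the accumulated state decays by a common factor $\gamma\in(0,1]$ per round. The return becomes $w_j^\top\theta_t+v_j^\top\sum_{i>t}\gamma^{i-t-1}\theta_i$. In terms of the weights $\gamma^t\theta_t$, this is a positive multiple of the return in our model with $\Omega/\gamma$ in place of $\Omega$. So Theorem~\ref{thm:geometric} applies after this substitution. We have not treated decay factors that differ between actions.

\xhdr{Ties and approximation} The instances of Theorem~\ref{thm:undecidable} rely on exact ties. For simplex policies some degeneracy is unavoidable. An action with $C=\{0\}$ is optimal in boundedly many rounds, and an action whose lasting effect is strictly best under some rule is sustainable. Also, the fraction $1/L$ in case~(ii) may be extremely small. The theorem does not exclude approximating the long-run value to a prescribed accuracy.

\begin{thebibliography}{99}\small
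\bibitem{Alon} T.~Alon, M.~Dobson, A.~D. Procaccia, I.~Talgam-Cohen, and J.~Tucker-Foltz. Multiagent evaluation mechanisms. \emph{AAAI}, 2020.
\bibitem{AFO} J.-P. Aubin, H.~Frankowska, and C.~Olech. Controllability of convex processes. \emph{SIAM J. Control Optim.}, 24, 1986.
\bibitem{BGOW} A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.
\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.}, 255, 2001.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{EPSZ} V.~Efthymiou, C.~Podimata, D.~Sen, and J.~Ziani. Incentivizing desirable effort profiles in strategic classification: The role of causality and uncertainty. arXiv:2502.06749, 2025.
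\bibitem{HMPW} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem{HHW} K.~Harris, H.~Heidari, and Z.~S. Wu. Stateful strategic regression. \emph{NeurIPS}, 2021. arXiv:2106.03827.
\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{Hooper} P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic}, 31, 1966.
\bibitem{HAL} Z.~Huang, L.~Alkarmi, and M.~Liu. Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. arXiv:2602.11439, 2026.
\bibitem{KR} J.~Kleinberg and M.~Raghavan. How do classifiers induce agents to invest effort strategically? \emph{ACM Trans. Econ. Comput.}, 8, 2020.
\bibitem{Malinvaud} E.~Malinvaud. Capital accumulation and efficient allocation of resources. \emph{Econometrica}, 21, 1953.
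\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.}, 9, 1996.
\bibitem{Moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64, 1990.
\bibitem{XTZ} T.~Xie, X.~Tan, and X.~Zhang. Algorithmic decision-making under agents with persistent improvement. arXiv:2405.01807, 2024.
\bibitem{loops1} Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.
\bibitem{loops2} On the termination of linear constraint loops. arXiv:2612.20477, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $O\subset\R^{nT}$ be the polytope of attainable feature sequences, and let $o^*$ come from a best response to a monotone policy. For each round, choose a feature in which that round's rule is strictly increasing. Let $a\in\{0,1\}^{nT}$ indicate the chosen coordinates. If $o\in O$ satisfied $o\ge o^*$ and $a^\top o>a^\top o^*$, the agent would strictly prefer it. So $o^*$ maximizes $a^\top o$ over $\{o\in O:o\ge o^*\}$. By linear programming duality, there is $\mu\ge0$ such that $o^*$ maximizes $(a+\mu)^\top o$ over $O$. The $T$ blocks of $a+\mu$ are nonnegative and nonzero, and they form the required policy. \qed

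\section{Proof of Theorem~\ref{thm:geometric}}\label{app:geometric}

\subsection{Long runs yield a positive eigenvalue}

We use two standard facts. The first is Kakutani's fixed point theorem. The second is that a semialgebraic function that is positive on $(0,1)$ is at least $s^p$ for all small $s>0$, for some integer $p$~\cite[Section~2.6]{BCR}.

\begin{lemma}\label{lem:eigen}
Let $P$ be a polyhedral cone, let $\lambda$ be a linear functional that is positive on $P\setminus\{0\}$, and let $E,F$ be linear maps into a common Euclidean space. Suppose that for every $L$ there are nonzero $\xi^0,\dots,\xi^L\in P$ with $F\xi^k=E\xi^{k+1}$ for $0\le k<L$. Then $F\xi=rE\xi$ for some $r>0$ and some $\xi\in P$ with $\lambda(\xi)=1$.
\end{lemma}

\begin{proof}
The set $P_1=\{\xi\in P:\lambda(\xi)=1\}$ is a polytope. Let $X_L$ consist of the middle terms $\xi^0$ of sequences $\xi^{-L},\dots,\xi^L\in P$ with $F\xi^k=E\xi^{k+1}$, where zero terms are now allowed. Each $X_L$ is a projection of a polyhedral cone, so it is closed and convex. These cones decrease with $L$, and each meets $P_1$ by hypothesis. Hence $B=P_1\cap\bigcap_LX_L$ is nonempty, compact, and convex.

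\emph{Case 1: $E\xi^0=0$ for some $\xi^0\in B$.} The function $\psi(s)=\min_{\xi\in P_1}\|(E-sF)\xi\|$ is semialgebraic. Fix $L$ and extend $\xi^0$ by terms $\xi^1,\dots,\xi^L$. For $s>0$, the point $\xi(s)=\sum_{k=0}^Ls^k\xi^k$ lies in $P$ and has $\lambda(\xi(s))\ge1$. Telescoping gives
\[
(E-sF)\xi(s)=-s^{L+1}F\xi^L .
\]
So $\psi(s)=O(s^{L+1})$ as $s\to0$, for every $L$. By the fact above, $\psi$ vanishes at some $s\in(0,1)$. Take $r=1/s$.

\emph{Case 2: $F\xi^0=0$ for some $\xi^0\in B$.} Exchange $E$ and $F$, reverse all sequences, and apply Case~1.

\emph{Case 3: neither map vanishes on $B$.} By compactness, $E$ has no zero on $P_1\cap X_{L_0}$ for some $L_0$. Thus $\|E\zeta\|\ge c\lambda(\zeta)$ on $X_{L_0}$ for some $c>0$. Let $\xi\in B$. For each $L\ge L_0$, membership in $X_{L+1}$ provides $\zeta_L\in X_L$ with $E\zeta_L=F\xi$. The $\zeta_L$ are bounded. A limit point $\zeta$ lies in every $X_L$ and satisfies $E\zeta=F\xi\ne0$. After rescaling $\zeta$, we see that
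\[
\Phi(\xi)=\Big\{\zeta\in B:\frac{E\zeta}{\|E\zeta\|}=\frac{F\xi}{\|F\xi\|}\Big\}
\]
is nonempty. It is convex, being the intersection of $B$ with the preimage of a ray. The graph of $\Phi$ is closed because neither denominator vanishes on $B$. Kakutani's theorem gives $\xi\in\Phi(\xi)$, as required.
\end{proof}

\subsection{The equivalences}

\emph{(b) implies (c).} Given a steady state, a length $L$, and a number $a\ge0$, define
\begin{equation}\label{eq:run}
\theta^k=r^k\theta,\qquad S^k=r^kS+\Big(a+\sum_{l=0}^{k-1}r^l\Big)c^++\Big(\sum_{l=k}^{L-1}r^l\Big)c^- .
\end{equation}
For $0\le k<L$ we have $S^{k+1}-S^k=r^k(rS-S+c^+-c^-)=\theta^k$. Also $(\theta^k,S^k)\in K$, since it is a nonnegative combination of $(\theta,S)$, $(0,c^+)$, and $(0,c^-)$. Take $L=T-1$ and $a=1$. Equation~\eqref{eq:steady} shows that $S$ and $c^+$ are not both zero, so $S^0\ne0$. The policy with $\theta_T=S^0$ and $\theta_t=\theta^{T-1-t}$ for $t<T$ proves (c).

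\emph{(c) implies (a).} In this case $g_T\le1$.

\emph{(a) implies (b).} If no monotone policy gives $L$ consecutive good rounds, then $g_T\ge\lfloor T/L\rfloor$ and (a) fails. It therefore suffices to derive (b) from the existence of arbitrarily long stretches of good rounds. This also proves the last sentence of the theorem.

By Lemma~\ref{lem:linear}, such stretches give arbitrarily long sequences $(\theta^k,S^k)\in K$ with $\theta^k\ne0$ and $S^{k+1}=S^k+\theta^k$. Let $\pi$ be a linear map whose kernel is the span $C-C$ of $C$. Put
\[
P=\{(\theta,\pi S):(\theta,S)\in K\},\quad\lambda(\theta,b)=\one^\top\theta,\quad E(\theta,b)=b,\quad F(\theta,b)=b+\pi\theta .
\]
If $(0,S)\in K$ then $\pi S=0$, so $\lambda$ is positive on $P\setminus\{0\}$. Lemma~\ref{lem:eigen} gives $(\theta,S)\in K$ and $r>0$ with $|\theta|=1$ and $\pi(S+\theta-rS)=0$. Writing $S+\theta-rS=c^+-c^-$ with $c^\pm\in C$ gives a steady state. \qed

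\section{Proof of Proposition~\ref{prop:np}}\label{app:np}

Matsui~\cite{Matsui} proved the following problem NP-hard. Given rational inequalities describing a polytope on which the coordinates $\xi_1,\xi_2$ are positive, and a rational $\kappa>0$, decide whether some point of the polytope has $\xi_1\xi_2\le\kappa$.

Shift each coordinate to have minimum zero, rescale, and add a slack coordinate. The polytope becomes $\{\theta\in\Delta^n:h_i^\top\theta\le0\text{ for all }i\}$, where the entries of each $h_i$ lie in $[-1,1]$. Using $\one^\top\theta=1$, we can write $\xi_1=a^\top\theta$ and $\xi_2=b^\top\theta$ with all entries of $a$ and $b$ positive. Rescale $a$ and $b$ so that $\kappa=1$ and all entries of $b$ exceed one.

The target action has $(w,\omega)=(2\cdot\one,\frac12)$. The other actions are $(2(\one+h_i),\frac12)$ for each $i$, together with $(\one+a,1)$ and $(\one+b,0)$. The lasting effect $\one+a$ exceeds that of the target in every feature, so $C=\{0\}$. Put $s=1/(r-1)$. By Corollary~\ref{cor:interest}, the target is sustainable exactly when some $\theta\in\Delta^n$ and $s>0$ satisfy
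\[
h_i^\top\theta\le0\ \text{ for all }i,\qquad(1+a^\top\theta)(1+s)\le2+s,\qquad1+b^\top\theta\le2+s .
\]
The last two conditions say that $b^\top\theta\le1+s\le1/(a^\top\theta)$. Since $b^\top\theta>1$, such an $s$ exists exactly when $(a^\top\theta)(b^\top\theta)\le1$. \qed

\section{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

We use Hoffman's bound~\cite{Hoffman}: for every feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation. Applied to the system defining $C$, it gives an $H$ such that
\begin{equation}\label{eq:hoffman}
\operatorname{dist}_1(S,C)\le H\quad\text{whenever }(\theta,S)\in K\text{ and }|\theta|=1 .
\end{equation}

\xhdr{The upper bound in (b)} Use \eqref{eq:run} with $r=1$ and $L=t$. Since $|c^+|=1+\rho>0$, we can choose $a\ge0$ so that $|S^0|$ equals the integer $q=\lceil|S|+\rho t\rceil$. Play $\theta$ in the first $t$ rounds and, if $q>0$, play $S^0/q$ in $q$ further rounds. The first $t$ rounds are good.

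\xhdr{Part (a) and the lower bound in (b)} Suppose rounds $1,\dots,t$ are good at horizon $T$. Let $(\bar\theta,\bar S)\in K$ be the average of $(\theta_i,S_i)$ over these rounds. Then $\bar\theta\in\Delta^n$ and $t\bar\theta=\theta_1+S_1-S_t$. By \eqref{eq:hoffman}, there are $c^\pm\in C$ such that $tc^+$ is within $H$ of $S_1$ and $tc^-$ is within $H$ of $S_t$. As $|S_t|=T-t$, we obtain
\[
\|\bar\theta+c^--c^+\|_1\le\frac{2H+1}{t},\qquad|c^-|\le\frac{T-t+H}{t}.
\]
The values of $\theta+c^--c^+$, subject to the other constraints of \eqref{eq:lp}, form a closed polyhedron. If \eqref{eq:lp} is infeasible, this polyhedron misses the origin, so $t$ is bounded. This proves (a). If \eqref{eq:lp} is feasible, Hoffman's bound gives a feasible point within $O(1/t)$ of $(\bar\theta,\bar S,c^+,c^-)$. Hence $\rho\le(T-t)/t+O(1/t)$, which is the lower bound.

\xhdr{Part (c)} If $\rho=0$, the construction above uses $\lceil|S|\rceil$ further rounds for every $t$, so $g_T=O(1)$. Conversely, suppose $g_T/T\to0$ along a sequence of horizons. For an optimal policy, let $(\bar\theta,\bar S)\in K$ be the average over all good rounds, and let $t$ be the first good round. The sums $S_t$ and $(T-g_T)\bar\theta$ differ in at most $g_T+1$ terms. Therefore $\|S_t/T-\bar\theta\|_1\to0$, and \eqref{eq:hoffman} gives $\operatorname{dist}_1(\bar\theta,C)\to0$. Any limit point $\theta$ of the $\bar\theta$ lies in $C\cap\Delta^n$. The projection of $K$ to its first component is closed, so $(\theta,S)\in K$ for some $S$. Then $(\theta,S,\theta,0)$ is feasible for \eqref{eq:lp}, and $\rho=0$. \qed

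\section{Proof of Theorem~\ref{thm:extreme}}\label{app:extreme}

Write $K_j,C_j$ for the cones of the single action $j$. By Theorem~\ref{thm:horizon}(c), simplex policies sustain $j$ exactly when there is a \emph{witness}, meaning a pair $(\theta,S)\in K_j$ with $\theta\in C_j\cap\Delta^n$. In that case $g_T=O(1)$. Assume that no $j\in D$ has a witness. We show that every simplex policy loses a constant fraction of the rounds. Let $\bar w$ be the largest entry of $W$.

\xhdr{Actions of smallest rate} We claim that such an action $j\in D$ is optimal in a number of rounds that is bounded over all horizons and simplex policies. Suppose not.

If $\omega_j>0$, take pairs $(\theta,S)\in K_j$ with $|\theta|=1$ and $|S|\to\infty$. A limit point $c$ of $S/|S|$ lies in $C_j\cap\Delta^n$. For every $i$ we have $\omega_jw_j^\top c\ge\omega_iw_i^\top c\ge\omega_jw_i^\top c$. So $(c,0)$ is a witness.

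If $\omega_j=0$, let $j$ be optimal in rounds $t_0<\dots<t_L$, and let $\bar\theta$ be the average of $\theta_{t_1},\dots,\theta_{t_L}$. Since $v_j=0$, we have $(\bar\theta,0)\in K_j$. Moreover $Lv_i^\top\bar\theta\le v_i^\top S_{t_0}\le w_j^\top\theta_{t_0}\le\bar w$ for all $i$. As $L\to\infty$, a limit point $\theta$ has $v_i^\top\theta=0$ for all $i$. So $(\theta,0)$ is a witness. Both cases contradict our assumption.

\xhdr{Actions of largest rate} Let $U_t=\max_iu_i(\theta_t,S_t)$ and $U_{T+1}=0$. Since all rates are at most one,
\begin{equation}\label{eq:U}
v_i^\top S_t\le U_{t+1}\ \text{ for all }i,\qquad\text{and hence}\qquad U_t\le U_{t+1}+\bar w .
\end{equation}
Suppose that some $j\in D$ of largest rate $\omega_j>0$ is optimal in round $t$. Put $p=\theta_t+\omega_jS_t$. For every $i$,
\begin{equation}\label{eq:p}
v_i^\top p=\omega_ju_i(\theta_t,S_t)-(\omega_j-\omega_i)w_i^\top\theta_t\ \le\ \omega_jU_t=v_j^\top p .
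\end{equation}
Thus $p\in C_j$ and $v_j^\top p>0$. We draw two conclusions.

First, if \eqref{eq:p} were strict for every $i$ with $\omega_i<\omega_j$, then $(p/|p|,\kappa p)$ would be a witness for large $\kappa$. So some such $i$ has $u_i(\theta_t,S_t)=U_t$ and $w_i^\top\theta_t=0$. By \eqref{eq:U}, this gives $U_t\le U_{t+1}$.

Second, $W\Omega$ has no zero row. Otherwise let $\theta$ be the unit vector of that row. Then $\theta\in C_j$, only actions of rate zero gain from $\theta$, and $(\theta,\kappa p)$ is a witness for large $\kappa$. It follows that $U_1\ge\nu(T-1)$, where $\nu>0$ is the least row average of $W\Omega$.

\xhdr{Counting rounds} If no desirable action of largest positive rate is ever optimal, only $O(1)$ rounds are good. Otherwise, \eqref{eq:U} and the second conclusion show that $U_t>U_{t+1}$ in at least $\nu(T-1)/\bar w$ rounds. By the first conclusion and the claim about smallest rates, only $O(1)$ of these rounds are good. \qed

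\section{Proof of Theorem~\ref{thm:undecidable}}\label{app:undecidable}

\subsection{Chains of polytopes}

Let $R_1,\dots,R_M\subset\Delta^4\times\Delta^4$, with $M\ge1$, be polytopes given by their rational vertices. A \emph{chain} is a finite sequence of points in $\Delta^4$ in which each consecutive pair belongs to some $R_p$. The following is a standard consequence of Hooper's theorem (compare~\cite{BBKPT}).

\begin{lemma}\label{lem:chain}
It is undecidable whether there are arbitrarily long chains.
\end{lemma}

\begin{proof}
Hooper~\cite{Hooper} proved it undecidable whether a Turing machine has a configuration, with arbitrary state and arbitrary two-way infinite tape, from which it never halts. By compactness, such a configuration exists exactly when the machine has arbitrarily long computations.

Let the alphabet be $\{0,\dots,b-1\}$ with $b\ge2$. The maps $\chi_a(s)=(2a+s)/(2b-1)$ send $[0,1]$ to pairwise disjoint subintervals of $[0,1]$. Encode a half-tape $a_1a_2\cdots$ by $\lim_k\chi_{a_1}\circ\dots\circ\chi_{a_k}(0)$. Encode a configuration by a triple, consisting of an integer that names the state and scanned symbol, and the codes of the left and right half-tapes.

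Suppose that at the pair named $i$ the machine writes $a$ and moves right. For each symbol $c$, let $i'$ name the new state with scanned symbol $c$, and include the polytope
\[
\big\{\big((i,s,\chi_c(s')),\ (i',\chi_a(s),s')\big):s,s'\in[0,1]\big\}.
\]
Treat left moves symmetrically. Every computation gives a chain of the same length.

Conversely, decode $s\in[0,1]$ as follows. If $s=\chi_a(s')$ with $s'\in[0,1]$, output $a$ and continue with $s'$. Otherwise output zeros forever. The decoding of $\chi_a(s')$ is $a$ followed by the decoding of $s'$, so every chain decodes to a computation. Finally, a rational affine injection places the bounded set of triples inside $\Delta^4$.
\end{proof}

Whether a chain of a given length exists is decidable. So the instances with bounded chains are recursively enumerable, and those with arbitrarily long chains are not. We now map the first kind to case~(ii) and the second kind to case~(i).

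\subsection{The instance}

\xhdr{The network} There is a \emph{hub}, and for each $p\in\{1,\dots,M\}$ a directed cycle
\[
\text{hub}\to(p,1)\to(p,2)\to\dots\to(p,2p)\to\text{hub}.
\]
The hub has color $3$. Node $(p,l)$ has color $1$ if $l$ is odd and color $2$ if $l$ is even. The edges thus have the color patterns $3\to1$, $1\to2$, $2\to1$, and $2\to3$. Each node has four coordinates, which we call tokens. Let $N\ge12$ be the number of tokens, and put $\eta=1/(25N)$. For $\xi\in\R^4$ and a node $a$, let $[\xi]_a\in\R^N$ equal $\xi$ at $a$ and zero elsewhere.

\xhdr{The features} Each feature $f$ has a displacement $\delta_f\in\R^N$. A \emph{transfer feature} has $\delta_f=\mathrm{out}_f-\mathrm{in}_f$.
\begin{itemize}
\item For each $p$ and each vertex $(\xi,\xi')$ of $R_p$, there is a transfer feature with $\mathrm{in}_f=[\xi]_{\rm hub}$ and $\mathrm{out}_f=[\xi']_{(p,1)}$.
\item For each edge $a\to a'$ that does not leave the hub, and each unit vector $\xi\in\Delta^4$, there is a transfer feature with $\mathrm{in}_f=[\xi]_a$ and $\mathrm{out}_f=[\xi]_{a'}$.
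\item For each unit vector $\xi\in\Delta^4$, there is a \emph{seed feature} with $\delta_f=\eta[\xi]_{\rm hub}$.
\end{itemize}
For $y\in\R^N$, let $Y_c(y)$ be the sum of its coordinates of color $c$. Define the linear functionals
\[
z=Y_1+Y_2+Y_3,\qquad\alpha=2Y_1+Y_2+4Y_3,\qquad\beta=Y_1+2Y_2+Y_3 .
\]

In the rest of the proof, rounds are ordered backward in time. A round with weights $(\theta,S)$ moves the \emph{position} from $y=\sum_fS_f\delta_f$ to $y'=y+\sum_f\theta_f\delta_f$. Positions may have negative coordinates. Let $m=|\theta|>0$, and let $\sigma\le m$ be the weight that $\theta$ puts on seed features. We write $z,Y_c$ for values at $y$ and $z',Y_c'$ for values at $y'$. Note that $z'=z+\eta\sigma$.

\xhdr{The actions} An action is specified by $\tau\in\{1,2,3\}$ and a linear functional $h$ on $\R^N$. Its rate is $1/\tau$, and its entry of $W$ at feature $f$ is $\tau(1+h(\delta_f))$. Its return is therefore
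\[
u=|S|+\tau m+h\big(y+\tau(y'-y)\big).
\]
We use the following actions, with $D=\{1,2\}$.
\begin{center}
\begin{tabular}{llll}
\toprule
Action & $\tau$ & $h(y)$ & $u-|S|-2m$\\
\midrule
1 & 2 & $-\alpha(y)/6$ & $-\alpha(2y'-y)/6$\\
2 & 2 & $-\beta(y)/6$ & $-\beta(2y'-y)/6$\\
3 & 2 & $-\alpha(y)/3$ & $-\alpha(2y'-y)/3$\\
4 & 2 & $-\beta(y)/3$ & $-\beta(2y'-y)/3$\\
5 & 2 & $0$ & $0$\\
6 & 3 & $-z(y)$ & $m-z'-2\eta\sigma$\\
one for each token $q$ & 1 & $z(y)-y_q$ & $z'-y'_q-m$\\
\bottomrule
\end{tabular}
\end{center}
In every case $h(\delta_f)\ge-1$, so $W\ge0$. Action~5 ensures that $W$ has no zero row.

If action~1 is optimal, comparison with actions~3 and~5 shows that its entry in the last column is zero. The same holds for action~2, by comparison with actions~4 and~5. Hence a desirable action is optimal if and only if
\begin{align}
&\alpha(y')\ge\alpha(y)/2\ \text{ and }\ \beta(y')\ge\beta(y)/2,\ \text{ with at least one equality},\label{eq:G1}\\
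&m\le z'+2\eta\sigma,\label{eq:G2}\\
&y'_q\ge z'-m\ \text{ for every token }q.\label{eq:G3}
\end{align}

\subsection{Long chains give a simplex policy with bounded loss}

Given $T$, take a chain with at least $T$ steps that starts at $\xi^0$. In each of the first $25N$ rounds, put the weights $\xi^0$ on the four seed features. The position is then $[\xi^0]_{\rm hub}$.

Suppose the position is $[\xi]_{\rm hub}$ and the next pair in the chain is $(\xi,\xi')\in R_p$. Write this pair as a convex combination of the vertices of $R_p$, and use the coefficients as weights on the corresponding features. The position becomes $[\xi']_{(p,1)}$. Putting the weights $\xi'$ on the features of each following edge brings it to $[\xi']_{\rm hub}$. Continue until all $T$ rounds are filled.

All these rules lie in the simplex. Each round after the seeding has $m=z'=1$, $\sigma=0$, and $y'\ge0$, so \eqref{eq:G2} and \eqref{eq:G3} hold. The pair $(\alpha,\beta)$ equals $(2,1)$, $(1,2)$, and $(4,1)$ on colors $1$, $2$, and $3$. So \eqref{eq:G1} holds for each of the four color patterns. Therefore $g_T\le25N$.

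\subsection{Long stretches of good rounds give long chains}

Consider a stretch of consecutive good rounds under any weighted policy. Call a round a \emph{$\beta$-round} if $\beta(y')=\beta(y)/2$. Call it an \emph{$\alpha$-round} otherwise, in which case $\alpha(y')=\alpha(y)/2$.

\xhdr{Step 1: $\beta$-rounds occur regularly} By \eqref{eq:G2} we have $m\le z+3\eta m$. So $z>0$ and $\sigma\le m\le2z\le2z'$. Combining \eqref{eq:G2} and \eqref{eq:G3} gives
\begin{equation}\label{eq:neg}
y'_q\ge-2\eta\sigma\quad\text{for every token }q .
\end{equation}
We have $\alpha=z+Y_1+3Y_3=4z-2Y_1-3Y_2$ and $6N\eta\sigma<z'/2$. So after every good round,
\begin{equation}\label{eq:ratio}
\tfrac12<\alpha(y')/z'<\tfrac92 .
\end{equation}
Since $z$ never decreases, an $\alpha$-round that follows a good round at least halves this ratio. Hence any five consecutive rounds of the stretch include a $\beta$-round.

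\xhdr{Step 2: a $\beta$-round empties color 2} Since $\beta=z+Y_2$, a $\beta$-round satisfies
\[
Y_2-Y_2'=z'+\eta\sigma+Y_2' .
\]
A unit of weight on a transfer feature lowers $Y_2$ by at most one, and seeds do not change $Y_2$. So the left side is at most $m-\sigma\le z'+2\eta\sigma-\sigma$. With \eqref{eq:neg}, this gives
\[
-2N\eta\sigma\le Y_2'\le-(1-\eta)\sigma .
\]
As $(2N+1)\eta<1$, every $\beta$-round has
\begin{equation}\label{eq:beta}
\sigma=0,\qquad y'\ge0,\qquad Y_2'=0,\qquad Y_2=z>0 .
\end{equation}
In particular, two $\beta$-rounds cannot be adjacent. After a $\beta$-round the ratio in \eqref{eq:ratio} is at most $4$, so at most two $\alpha$-rounds can follow in succession.

\xhdr{Step 3: positions have a single color} Consider the $\ell\in\{1,2\}$ rounds between two successive $\beta$-rounds. In this step let $y$ be the position before them, $\bar y$ the position after them, and $\sigma$ their total seed weight. Bars denote values at $\bar y$. By \eqref{eq:beta}, we have $y\ge0$, $Y_2=0$, and $\bar Y_2=\bar z$. The last equality gives $\bar Y_1=-\bar Y_3$.

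Put $\varphi=Y_1+2Y_3$, so that $\alpha=2\varphi+Y_2$. Then $\varphi(\bar y)=\bar Y_3$ and $\alpha(\bar y)=\bar z+2\bar Y_3$. Each of the $\ell$ rounds halves $\alpha$, and $2^{\ell-1}=\ell$. Therefore
\begin{equation}\label{eq:phi}
\varphi(y)=\alpha(y)/2=\ell(\bar z+2\bar Y_3).
\end{equation}
A unit of weight on a transfer feature lowers $\varphi$ by at most one, and seeds do not lower it. Summing \eqref{eq:G2} over the $\ell$ rounds, we get
\[
\ell\bar z+(2\ell-1)\bar Y_3=\varphi(y)-\varphi(\bar y)\le\ell\bar z-(1-2\eta)\sigma .
\]
Color $3$ has four tokens, so \eqref{eq:neg} gives $\bar Y_3\ge-8\eta\sigma$. It follows that $(1-2\eta)\sigma\le24\eta\sigma$. Since $26\eta<1$, we conclude that $\sigma=0$, and then that $\bar Y_3=0$.

Thus $\bar z=z$, each of these rounds has $m\le z$, and by \eqref{eq:neg} all their positions are nonnegative. The position $\bar y$ is supported on color $2$. By \eqref{eq:phi} we have $Y_1+2Y_3=\ell z$, while $Y_1+Y_3=z$. So $y$ is supported on color $1$ if $\ell=1$, and on color $3$ if $\ell=2$. When $\ell=2$, each round lowers $\varphi$ by at most $z$, so the middle position has $\varphi=z$. It also has $\alpha=2z$. This forces $Y_2=0$ and then $Y_3=0$ there, so it is supported on color $1$.

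\xhdr{Step 4: reading off a chain} Keep only the rounds strictly between the first and last $\beta$-rounds of the stretch. By Step~1 this discards at most ten rounds. By Steps~2 and~3, every position in what remains is nonnegative, has the same total $z>0$, and is supported on one color. The color changes in every round, no seeds are used, and $m\le z$.

In each round the old color loses $z$ and the new color gains $z$. This requires $m=z$, and requires every feature in use to lead from the old color to the new one. Restricting $y'-y=\sum_f\theta_f\delta_f$ to the two colors gives
\[
y=\sum_f\theta_f\,\mathrm{in}_f,\qquad y'=\sum_f\theta_f\,\mathrm{out}_f .
\]
So in every round the entire content of each node other than the hub moves unchanged to its successor. Within $2M$ rounds the hub has positive content. It is the only node of color $3$, so the position is then $z[\xi]_{\rm hub}$ for some $\xi\in\Delta^4$.

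Suppose at least $2M+1$ rounds remain, and let $p$ be the least index of a cycle that receives weight in the next round. The content sent into that cycle returns to the hub after $2p+1$ rounds. Any content sent into another cycle would still be away from the hub, and the position would have two colors. So only cycle $p$ is used. The weights $\theta_f/z$ form a convex combination of the vertices of $R_p$, and the position on return is $z[\xi']_{\rm hub}$ with $(\xi,\xi')\in R_p$. Repeating this argument gives a chain whose length tends to infinity with the length of the stretch.

\subsection{Conclusion}

The instance is computable from $R_1,\dots,R_M$. If there are arbitrarily long chains, then $g_T\le25N$ for simplex policies, which is case~(i). If chains have bounded length, there is an $L$ such that no weighted policy gives $L$ consecutive good rounds. By Lemma~\ref{lem:linear}, no monotone policy does either. Hence $g_T\ge\lfloor T/L\rfloor$, which is case~(ii). Lemma~\ref{lem:chain} completes the proof. \qed

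\end{document}
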